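# Sharp asymptotic constants for a relaxed inertial Halpern-type algorithm in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the relaxed inertial Halpern-type algorithm of Dechboon, Adamu and Kumam with constant inertia $\alpha\ge0$, constant relaxation $0<\theta\le1/(1+\alpha)$ and a constant weight $\beta$ on the starting point. We measure the residual at the extrapolated point, in the worst case over all Banach spaces and all nonexpansive maps with a fixed point within distance $1/2$ of the start. For $\beta=0$ and $\theta(1+\alpha)<1$, this residual is asymptotic to $\Gamma(\alpha,\theta)/\sqrt n$, and we compute $\Gamma$. For example, $\theta=1/(\alpha+2)$ gives $\Gamma^2=8/(\pi(2\alpha+3))$. The case $\alpha=0$ gives the exact asymptotic constant of the Krasnosel'skii–Mann iteration for every $\theta\in(0,1)$. We also find the constant for resolvents of $m$-accretive operators. If the parameters are tuned to the number $N$ of steps, the least worst-case residual for nonexpansive maps is asymptotic to $\sqrt{27\ln N/(8\pi)}/N$ when $\beta=0$, and to $(\ln\ln N)/(2N)$ when $\beta$ is tuned as well.

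**Keywords:** accretive operator; inertial parameter; relaxation parameter; asymptotic regularity; optimal transport

**Mathematics Subject Classification:** 47H09, 47J26, 60G50

## 1. Introduction

Given a single-valued operator $A$ and a set-valued operator $B$ on a real Banach space $E$, the variational inclusion problem asks for a point $z$ with

$$0\in(A+B)z.\tag{1.1}$$

Under standard accretivity assumptions, its solutions are the fixed points of the nonexpansive forward-backward map $T=(I+\lambda B)^{-1}(I-\lambda A)$.

Dechboon et al. [1] combined inertia, relaxation and a Halpern anchor to approximate such points. If we freeze their parameters, anchor at the starting point and omit their vanishing weight $\gamma_n$, their method reads

$$\begin{cases}y_n=x_n+\alpha(x_n-x_{n-1}),\\ v_n=\beta x_0+(1-\beta)Ty_n,\\ x_{n+1}=(1-\theta)x_n+\theta v_n.\end{cases}\tag{1.2}$$

Their convergence theorem requires summable inertial terms. Their experiments also use constant inertia, and compare several choices of inertia and relaxation on one example.

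The relaxation in (1.2) is centred at $x_n$, whereas the usual relaxed inertial method [2] centres it at $y_n$. As a result, (1.2) forms only convex combinations whenever $\theta(1+\alpha)\le1$, however large $\alpha$ is.

For $\alpha=\beta=0$, (1.2) is the Krasnosel'skii–Mann iteration. The following estimate is due to Baillon and Bruck [3]. Cominetti et al. [4] extended it to variable relaxation by means of random walks.

**Theorem 1.1.** *Let $T$ be a nonexpansive self-map of a convex set of diameter $1$ in a normed space. If $\alpha=\beta=0$ and $0<\theta<1$, then $\|x_n-Tx_n\|\le(\pi\theta(1-\theta)n)^{-1/2}$.*

Bravo and Cominetti [5] showed that $1/\sqrt\pi$ is the best constant valid for all relaxation parameters at once. They used a transport recursion from [6], which gives the exact worst case and has been explored numerically. Particular limits may have been guessed from such computations, but we know of no earlier proof of the asymptotic constant for a fixed $\theta$.

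For positive inertia, Cortild and Peypouquet [7] proved a result that contains the following one.

**Theorem 1.2.** *Let $T$ be a nonexpansive map with a fixed point on a Hilbert space. If $\beta=0$, $0\le\alpha\le1$ and $0<\theta<1/(1+\alpha)$, then the iterates (1.2) converge weakly to a fixed point and their residuals are square summable.*

For $\alpha=0$ and $\theta=1$, Diakonikolas [8] obtained the residual $O(\ln N/N)$ by tuning $\beta$ to the number $N$ of steps. Parameters that vary during the run give $O(1/n)$ in normed spaces [9,10] and $o(1/n)$ on each instance in Hilbert spaces [11]. Our subject is what constant parameters can do.

**Question 1.** *How exactly does the worst-case residual of (1.2) depend on the inertia and the relaxation, and which choice is best?*

Take $x_{-1}=x_0$ and put

$$\mathcal R_n(\alpha,\theta,\beta)=\sup\|y_n-Ty_n\|.$$

The supremum runs over all real Banach spaces $E$, nonexpansive maps $T:E\to E$, and points $x_0$ within distance $1/2$ of a fixed point. Let $\mathcal P_n(\alpha,\theta)$ be the same supremum with $\beta=0$ and $T$ restricted to resolvents of $m$-accretive operators. In the range $\theta(1+\alpha)\le1$, our contributions are the following:

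1. We find the limit of $\sqrt n\,\mathcal P_n(\alpha,\theta)$ and, when $\theta(1+\alpha)<1$, that of $\sqrt n\,\mathcal R_n(\alpha,\theta,0)$. Both follow from one theorem on stationary Mann iterations with nonincreasing weights of finite variance.
2. We show that $\theta=1/2$ is the only asymptotically optimal fixed relaxation without inertia or anchor. Large inertia makes the asymptotic constant arbitrarily small.
3. We determine, with its leading constant, the least value of $\mathcal R_N$ with and without an anchor. Without one, optimality forces $\alpha\sim2N/\ln N$ and $1/\theta-\alpha\to3$.

Section 2 collects the tools, Section 3 contains the proofs, and Section 4 tabulates the constants.

## 2. Preliminaries

An operator $B$ is *accretive* if $\|x-y\|\le\|x-y+r(x'-y')\|$ for all $r>0$, $x'\in Bx$ and $y'\in By$. It is *$m$-accretive* if, in addition, every $I+rB$ is onto. Its resolvents are then nonexpansive. If $S:E\to E$ is nonexpansive, every positive multiple of $I-S$ is $m$-accretive.

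An operator $A$ is *$\nu$-inverse strongly accretive of order $q$* if $\langle Ax-Ay,j_q(x-y)\rangle\ge\nu\|Ax-Ay\|^q$, where $j_q$ is the generalized duality map.

**Lemma 2.1.** [12] *Let $E$ be $q$-uniformly smooth with coefficient $\kappa_q$, and let $A$ be $\nu$-inverse strongly accretive of order $q$. If $0<\kappa_q\lambda^{q-1}\le\nu q$, then $I-\lambda A$ is nonexpansive.*

For a pseudometric $d$ and finitely supported probabilities $\pi,\pi'$, let $W_d(\pi,\pi')$ be the least expected distance under a coupling. By Kantorovich–Rubinstein duality, it equals the maximum of $\sum_i(\pi_i-\pi_i')f(i)$ over all $1$-Lipschitz functions $f$.

For each $n\ge0$, let $\pi^n$ be a probability on $\{-1,0,\dots,n\}$. The next lemma is essentially from [5,13]. We include the proof because we allow $\pi^n_n>0$.

**Lemma 2.2.** *There is a pseudometric $d\le1$ on $\{-1,0,1,\dots\}$ with*

$$d(-1,n)=1,\qquad d(m,n)=W_d(\pi^m,\pi^n)\qquad(m,n\ge0),$$

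*for which the following hold, where $R_n=\sum_i\pi^n_i\,d(i,n)$.*

*(i) Let $w_{-1},w_0,\dots$ lie in a set of diameter at most $1$, and put $y_n=\sum_i\pi^n_iw_i$. If $\|w_m-w_n\|\le\|y_m-y_n\|$ for $m,n\ge0$, then $\|w_m-w_n\|\le d(m,n)$ and $\|y_n-w_n\|\le R_n$.*

*(ii) Some space $l_\infty(\mathcal F)$ contains points $w_i$ such that, for all finitely supported probabilities $\pi,\pi'$,*

$$\Big\|\sum_i(\pi_i-\pi_i')w_i\Big\|=W_d(\pi,\pi'),\qquad\Big\|\sum_i\pi_iw_i\Big\|=\frac12.$$

*Proof.* Let $d^0$ be the discrete metric. Put $d^{t+1}(-1,n)=1$ and $d^{t+1}(m,n)=W_{d^t}(\pi^m,\pi^n)$. These pseudometrics decrease to a solution $d$. In (i), induction on $t$ gives $\|w_m-w_n\|\le d^t(m,n)$, and both conclusions follow.

For (ii), let $\mathcal F$ be the set of $1$-Lipschitz functions with values in $[-\frac12,\frac12]$, and put $w_i=(f(i))_{f\in\mathcal F}$. Every $1$-Lipschitz function has a translate in $\mathcal F$, so duality gives the first equality. The constant function $\frac12$ gives the second. ∎

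We call the points in (ii) *extremal*. Write $\Psi(x)=\sqrt{2/\pi}\int_0^xe^{-r^2/2}dr$. The invariance principle [14] and the reflection principle give the following.

**Lemma 2.3.** *For each $N$, let $Z_1,\dots,Z_r$, with $r=r_N$, be independent, identically distributed and centred. Suppose that $r\,\mathbb EZ_1^2\to v>0$ and that $r\,\mathbb E[Z_1^2;|Z_1|>\varepsilon]\to0$ for every $\varepsilon>0$. If $x_N\to x>0$, then*

$$\mathbb P\Big(\max_{i\le r}(Z_1+\dots+Z_i)<x_N\Big)\to\Psi(x/\sqrt v).$$

## 3. Worst-case residual of the relaxed inertial algorithm

**Assumption 3.1.** The parameters satisfy $\alpha\ge0$, $\theta>0$, $0\le\beta\le1$ and

$$s:=1-\theta(1+\alpha)\ge0.$$

Thus $(\theta,s)$ can be any pair with $\theta>0$, $s\ge0$ and $\theta+s\le1$. For $s<0$ and $\beta=0$, the method already diverges for $T=-I$ on $\mathbb R$.

**Algorithm 3.1.**

**Step 0.** Choose $x_{-1}=x_0\in E$ and parameters satisfying Assumption 3.1. Put $n=0$.

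**Step 1.** Obtain $y_n$, $v_n$ and $x_{n+1}$ from (1.2).

**Step 2.** Increase $n$ by one and return to Step 1.

**Remark 3.1.** The iterates satisfy

$$x_{n+1}=(1-\theta)x_n+\theta v_n,\qquad y_{n+1}=(1-s)v_n+sx_n.\tag{3.1}$$

Put $v_n=x_0$ for $n<0$. Then $x_n=\sum_{j\ge1}\theta(1-\theta)^{j-1}v_{n-j}$ and $y_n=\mathbb Ev_{n-\xi}$, where the random delay $\xi$ has the law

$$k_1=1-s,\qquad k_j=s\theta(1-\theta)^{j-2}\quad(j\ge2).\tag{3.2}$$

Note that $k_1\ge k_2\ge\cdots$. For $a_n=\|y_{n+1}-y_n\|$ and $b_n=\|x_{n+1}-x_n\|=\theta\|v_n-x_n\|$, (3.1) gives

$$\begin{aligned}a_{n+1}&\le(1-s)(1-\beta)a_n+sb_n,\\ b_{n+1}&\le\theta(1-\beta)a_n+(1-\theta)b_n,\\ \|y_n-v_n\|&\le a_n+(s/\theta)b_n.\end{aligned}\tag{3.3}$$

From now on, all negative indices are identified with $-1$.

**Lemma 3.1.** *Let $\pi^n$ be the law of $n-\xi$, with $\xi$ as in (3.2).*

*(i) $\mathcal R_n(\alpha,\theta,\beta)$ equals the number $R_n$ associated with the weights $\beta\delta_{-1}+(1-\beta)\pi^n$.*

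*(ii) $\mathcal P_n(\alpha,\theta)$ equals twice the number $R_n$ associated with the weights $\tilde\pi^n=\frac12(\delta_n+\pi^n)$.*

*(iii) Neither supremum changes if $E$ ranges only over the finite-dimensional spaces $l_p^r$ with $2\le p<\infty$.*

*Proof.* By (3.1), all iterates and their images stay in the ball of radius $1/2$ about the fixed point. Put $w_{-1}=x_0$ and $w_n=Ty_n$.

(i) Lemma 2.2(i) gives the upper bound. For the extremal points, the assignment $y_n\mapsto w_n$, $0\mapsto0$ is nonexpansive. McShane's extension theorem, applied to each coordinate, extends it to a nonexpansive map $T$ on $l_\infty(\mathcal F)$. Started at $w_{-1}$, the algorithm reproduces the points $y_n$, and $\|y_n-Ty_n\|=R_n$.

(ii) If $T=(I+B)^{-1}$, then $y_n-w_n\in Bw_n$. Accretivity gives $\|w_m-w_n\|\le\|\tilde y_m-\tilde y_n\|$ for $\tilde y_n=\frac12(w_n+y_n)$. Hence Lemma 2.2(i) gives the upper bound.

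Conversely, take extremal points for the weights $\tilde\pi^n$. Put $y_n=\sum_i\pi_i^nw_i$ and $u_n=(1-\varepsilon)w_n+\varepsilon y_n$, where $0<\varepsilon<\frac12$. Every coupling of $(1-\varepsilon)\delta_m+\varepsilon\pi^m$ and $(1-\varepsilon)\delta_n+\varepsilon\pi^n$ has mass at least $1-2\varepsilon$ at $(m,n)$. Removing the mass $1-2\varepsilon$ leaves $2\varepsilon$ times a coupling of $\tilde\pi^m$ and $\tilde\pi^n$. Therefore

$$\|u_m-u_n\|\ge d(m,n)=\|w_m-w_n\|.$$

Extend $u_n\mapsto w_n$, $0\mapsto0$ to a nonexpansive map $S$. Let $B=(I-S)/\varepsilon$ and $T=(I+B)^{-1}$. Then $T0=0$ and $T(y_n+u_n-w_n)=u_n$, so $\|Ty_n-w_n\|\le2\varepsilon$. By induction, the $n$th extrapolated point of the algorithm started at $w_{-1}$ is within $2n\varepsilon$ of $y_n$. Now let $\varepsilon\to0$.

(iii) Only finitely many norms matter up to step $n$. Before extending, keep only $r$ coordinates, chosen to include the constant $\frac12$ and functions attaining these norms. A nonexpansive map on $l_\infty^r$ becomes nonexpansive on $l_p^r$ after multiplication by $r^{-1/p}$. Apply this to $T$ in (i) and to $S$ in (ii), rescale the initial distance to $1/2$, and let $p\to\infty$. ∎

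We next consider a general delay $\xi$ with values in $\{0,1,2,\dots\}$. We call it *monotone* if $\mathbb E\xi^2<\infty$ and the numbers $k_j=\mathbb P(\xi=j)$ satisfy $k_1\ge k_2\ge\cdots$. For the laws of $n-\xi$, Lemma 2.2 reads

$$d(a,b)=\min\mathbb E\,d(a-\xi,b-\xi')\quad(a,b\ge0),\qquad R_n=\mathbb E\,d(n-\xi,n).\tag{3.4}$$

The minimum is over all couplings of two copies of $\xi$. With the maximum taken over the same couplings, put

$$\mu=\mathbb E\xi,\qquad V=\max\mathbb E(\xi-\xi')^2.$$

Then $2\operatorname{Var}\xi\le V\le2\mathbb E\xi^2$. By the Hoeffding–Fréchet bound, the maximum is attained when the two copies are oppositely ordered.

**Lemma 3.2.** *If $\xi$ is monotone, then $R_n$ is nonincreasing and*

$$(1-k_0)\,d(n,n+1)\le\sum_{j\ge1}(k_j-k_{j+1})\,d(n-j,n).\tag{3.5}$$

*If also $k_0=0$, then $R_n\ge\max\{(k_1-k_2)^{n+1},\mathbb P(\xi>n)\}$.*

*Proof.* Apply the identity

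$$y_{n+1}-y_n=k_0(w_{n+1}-w_n)+\sum_{j\ge1}(k_j-k_{j+1})(w_n-w_{n-j})\tag{3.6}$$

to the extremal points. This gives (3.5). By the triangle inequality and (3.5),

$$R_{n+1}\le\sum_{j\ge1}k_{j+1}d(n-j,n)+(1-k_0)d(n,n+1)\le R_n.$$

If $k_0=0$, duality with the test function $d(\cdot,n)$ gives the reverse of (3.5). Hence $d(n,n+1)\ge(k_1-k_2)d(n-1,n)$. Since $d(-1,0)=1$ and $R_n\ge k_1d(n-1,n)$, the first lower bound follows. The second follows from $d(-1,n)=1$. ∎

The next two lemmas allow the delay to depend on the horizon.

**Assumption 3.2.** We are given a sequence of pairs $(N,\xi)$ with $N\to\infty$ and $\xi$ monotone and nonconstant. The numbers $K=N/\mu$ and $L=\sqrt{VK}$ satisfy

$$K\to\infty,\qquad L=o(N),\qquad K\,\mathbb E[\xi^2;\xi>\varepsilon L]=o(L^2)\quad\text{for every }\varepsilon>0.$$

**Remark 3.2.** Assumption 3.2 holds for every fixed nonconstant monotone delay. It implies $L\to\infty$, because $V\le2\mathbb E\xi^2$. A diagonal argument gives $\ell=o(L)$ with $K\mathbb E[\xi^2;\xi>\ell]=o(\ell^2)$. Consequently,

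$$K\,\mathbb P(\xi>\ell)\to0,\qquad\mu^{-1}\mathbb E[\xi;\xi>\ell]\to0.\tag{3.7}$$

By Chebyshev's inequality, for fixed $c>0$, the sum of $\lceil cK\rceil$ independent copies of $\xi$, divided by $N$, tends to $c$ in probability.

The lower bound uses a heat-equation comparison for martingales of bounded variance, in the spirit of Hajek [15].

**Lemma 3.3.** *Under Assumption 3.2, $\liminf LR_N/\mu\ge\sqrt{2/\pi}$.*

*Proof.* Fix $x>0$. We first prove that

$$\liminf d(a,b)\ge\Psi(x)\quad\text{whenever }a=N+o(L),\ b=N+xL+o(L).\tag{3.8}$$

Start a Markov chain $(X_i,Y_i)$ at $(a,b)$. While both coordinates are nonnegative, subtract a pair $(\xi,\xi')$ that is optimal in (3.4). Afterwards use any coupling. Each coordinate is a random walk with independent steps distributed as $-\xi$.

Let $\zeta$ be the first time a coordinate is negative. The process $d(X_i,Y_i)$, stopped at $\zeta$, is a bounded martingale. Hence $d(a,b)$ is the probability that exactly one coordinate is negative at time $\zeta$.

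The process $\Delta_i=(Y_i-X_i)/L$ is also a martingale. Since $|\xi-\xi'|\le\max(\xi,\xi')$, each of its increments $D$ satisfies, conditionally on the past and uniformly in it,

$$\mathbb ED^2\le1/K,\qquad\mathbb E\min(D^2,|D|^3)=o(1/K).$$

Fix $\eta\in(0,1)$. Put $K'=\lceil(1+\eta)K\rceil$, $r_i=\eta+(K'-i)/K$ and $u(r,y)=\Psi(y/\sqrt r)$. Then $u_r=\frac12u_{yy}$, and $u_{yy}\le0$ for $y\ge0$. The derivatives of $u$ up to order three are bounded for $\eta\le r\le4$. Taylor's formula gives

$$u(r-K^{-1},y+D)-u(r,y)=u_yD+\tfrac12u_{yy}(D^2-K^{-1})+O\big(K^{-2}+K^{-1}|D|+\min(D^2,|D|^3)\big).$$

Thus the conditional drift of $u(r_i,\Delta_i)$ is at least $-o(1/K)$ while $\Delta_i>0$. Let $\tau$ be the least of $\zeta$, $K'$ and the first time that $\Delta_i\le0$. Then

$$\mathbb Eu(r_\tau,\Delta_\tau)\ge\Psi\big(x/\sqrt{1+2\eta}\big)-o(1).$$

We now bound this expectation from above, using $u\le1$. The event $\Delta_\tau\le0$ contributes at most $0$. By Remark 3.2, with probability $1-o(1)$ we have $\zeta\le K'$ and none of the first $K'$ steps exceeds $\ell$. On that event, if both coordinates are negative at $\zeta$, then $|\Delta_\zeta|\le\ell/L\to0$. Therefore $\mathbb Eu(r_\tau,\Delta_\tau)\le d(a,b)+o(1)$. Letting $\eta\to0$ proves (3.8).

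Next, let $\chi$ have the law $\mathbb P(\chi=j)=\mathbb P(\xi\ge j)/\mu$ for $j\ge1$. By (3.7), $\mathbb P(\chi>\ell)\to0$. For the extremal points put $z_n=\mathbb Ew_{n-\chi}$, so that

$$z_{n+1}-z_n=(w_n-y_n)/\mu.$$

With $h=\lceil xL\rceil$, Lemma 3.2, Lemma 2.2(ii) and (3.8) give

$$\frac{hR_N}{\mu}\ge\|z_{N+h}-z_N\|=\min\mathbb E\,d(N-\chi,N+h-\chi')\ge\Psi(x)-o(1).$$

Divide by $x$ and let $x\to0$. ∎

For the upper bound we average over windows. Fix $\eta\in(0,\frac14)$, let $t=\lceil\eta N\rceil$, and define

$$F_m(j)=\frac1t\sum_{n=m}^{m+t-1}d(n,n+j)\qquad(m\in\mathbb Z,\ j\ge0).$$

Moving the window by one changes an average of numbers in $[0,1]$ by at most $1/t$.

**Lemma 3.4.** *Let Assumption 3.2 hold. Suppose there are numbers $p_m\ge0$ $(m\ge0)$, a number $h_0=o(L)$, and a constant $C$ independent of $N$ such that, uniformly in $m,j\ge0$ and $h\ge h_0$,*

$$p_m\le\frac{F_m(h)}h+\frac{Ch}{L^2},\qquad F_m(j)\le j\sup_{i\ge0}p_i+o(1).\tag{3.9}$$

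*Then $\limsup Lp_{N-t}\le\sqrt{2/(\pi(1-2\eta))}$.*

*Proof.* The choice $h=\lceil L\rceil$ gives $\sup_ip_i=O(1/L)$. Hence

$$\sup_{m\ge0,\ j\le\ell}F_m(j)\to0.\tag{3.10}$$

Fix $x>0$, and put $m=N-t$, $h=\lceil xL\rceil$ and $K'=\lceil(1-2\eta)K\rceil$. Let $(S_i,S_i')$ be the partial sums of independent pairs $(\xi,\xi')$ attaining $V$. Let $\tau$ be the first $i$ for which $S_i'-S_i\ge h$, or $\max(S_i,S_i')>m$, or $i=K'$.

For $n\ge m$, (3.4) shows that $d(n-S_i,n+h-S_i')$ is a submartingale up to time $\tau$. Thus

$$F_m(h)\le\mathbb E\,\frac1t\sum_{n=m}^{m+t-1}d(n-S_\tau,n+h-S_\tau').$$

With probability $1-o(1)$, both $S_{K'}$ and $S'_{K'}$ are at most $m$ and no step up to time $K'$ exceeds $\ell$. If in addition $S_\tau'-S_\tau\ge h$, the average on the right equals $F_{m+h-S_\tau'}(S_\tau'-S_\tau-h)$, which is $o(1)$ by (3.10). By Lemma 2.3,

$$F_m(h)\le\mathbb P\Big(\max_{i\le K'}(S_i'-S_i)<h\Big)+o(1)=\Psi\Big(\frac x{\sqrt{1-2\eta}}\Big)+o(1).$$

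Now (3.9) gives $\limsup Lp_m\le x^{-1}\Psi(x/\sqrt{1-2\eta})+Cx$. Let $x\to0$. ∎

**Theorem 3.1.** *For every fixed nonconstant monotone delay,*

$$\lim_{n\to\infty}\sqrt n\,R_n=\sqrt{\frac{2\mu^3}{\pi V}}.$$

*Proof.* Lemma 3.3 gives the lower bound. For the upper bound we verify (3.9) with $p_m=F_m(1)$. Its second inequality is the triangle inequality.

For the first we use Mineka's coupling [16]. Two consecutive integers $i,i+1$ each have probability at least some $c>0$. Put mass $c$ on each of $(i,i+1)$ and $(i+1,i)$, and put the remaining mass on the diagonal. For $m\ge0$ and $j\ge1$, (3.4) gives

$$F_m(j)\le\mathbb EF_{m-\xi}(j+\xi-\xi')\le(1-2c)F_m(j)+cF_m(j-1)+cF_m(j+1)+\mu/t.$$

So the second differences of $F_m$ are at least $-\mu/(ct)$. Since $F_m(0)=0$,

$$F_m(1)\le F_m(h)/h+h\mu/(2ct).$$

As $t$ and $L^2$ both have order $N$, (3.9) holds.

Finally, for $m=N-t$, Lemma 3.2 gives

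$$R_N\le\frac1t\sum_{n=m}^{N-1}R_n\le\mathbb E\sum_{i=1}^{\xi}F_{m-i}(1)\le\mu p_m+\frac{\mathbb E\xi^2}t.$$

Apply Lemma 3.4 and let $\eta\to0$. ∎

We return to Algorithm 3.1. For $s>0$ define

$$\Sigma=\sum_{i,j\ge0}\big(s(1-\theta)^i+s(1-\theta)^j-1\big)_+,\qquad\Gamma(\alpha,\theta)^2=\frac{(\theta+s)^3}{\pi\big(s\theta(2-\theta)-\theta^3\Sigma\big)}.$$

The sum has finitely many nonzero terms, and it vanishes when $s\le\frac12$.

**Theorem 3.2.** *Fix $\alpha,\theta$ satisfying Assumption 3.1.*

*(i) If $s>0$, then $\sqrt n\,\mathcal R_n(\alpha,\theta,0)\to\Gamma(\alpha,\theta)$.*

*(ii) For every $s\ge0$,*

$$\sqrt n\,\mathcal P_n(\alpha,\theta)\to\sqrt{\frac{(\theta+s)^3}{\pi\theta(\theta^2+s\theta+2s)}}.$$

*Proof.* (i) For the law (3.2), the variable $X=\xi-1$ satisfies $\mathbb P(X>i)=s(1-\theta)^i$ and $\mathbb EX^2=s(2-\theta)/\theta^2$. For any coupling,

$$\mathbb EXX'=\sum_{i,j\ge0}\mathbb P(X>i,X'>j)\ge\Sigma,$$

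with equality for oppositely ordered copies. Hence

$$\mu=1+s/\theta,\qquad V=2s(2-\theta)/\theta^2-2\Sigma.\tag{3.11}$$

Apply Lemma 3.1(i) and Theorem 3.1.

(ii) The weights in Lemma 3.1(ii) come from the delay that equals $0$ or $\xi$ with equal probabilities. It is monotone and nonconstant, with mean $\mu/2$. Two copies can be coupled to have product zero, so its value of $V$ is $\mathbb E\xi^2=(\theta^2+s\theta+2s)/\theta^2$. Apply Theorem 3.1. ∎

**Corollary 3.1.** *For the Krasnosel'skii–Mann iteration with $\frac12\le\theta<1$,*

$$\mathcal R_n(0,\theta,0)\sim\frac1{\sqrt{\pi\theta(1-\theta)(2-\theta)n}}.$$

*On $(0,1)$, the function $\Gamma(0,\cdot)$ attains its minimum $\sqrt{8/(3\pi)}$ only at $\theta=\frac12$.*

*Proof.* Put $g(\theta)=1/(\pi\Gamma(0,\theta)^2)$. For $\theta\ge\frac12$ we have $g=\theta(1-\theta)(2-\theta)$, which is strictly decreasing. For $\theta\le\frac12$ we have $\Sigma\ge1-2\theta$, so $g\le2\theta-3\theta^2+2\theta^4$. This polynomial has derivative $2(1+\theta)(1-2\theta)^2$ and equals $g(\frac12)=\frac38$ at $\frac12$. ∎

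**Corollary 3.2.** *Let $E$ be uniformly convex, let $E,A,\lambda$ be as in Lemma 2.1, let $B$ be $m$-accretive, and let $z$ solve (1.1). Then Algorithm 3.1 with $T=(I+\lambda B)^{-1}(I-\lambda A)$ satisfies*

$$\lambda\operatorname{dist}\big(0,(A+B)Ty_n\big)\le\|y_n-Ty_n\|\le2\|x_0-z\|\,\mathcal R_n(\alpha,\theta,\beta).$$

*For fixed $\alpha$, $\theta=1/(\alpha+2)$ and $\beta=0$, the supremum of $n\|y_n-Ty_n\|^2$ over all such problems with $\|x_0-z\|\le\frac12$ lies between*

$$\frac{8-o(1)}{\pi(2\alpha+6)}\qquad\text{and}\qquad\frac{8+o(1)}{\pi(2\alpha+3)}.$$

*Proof.* The vector $(I-\lambda A)y-(I-\lambda A)Ty$ belongs to $\lambda(A+B)Ty$. Lemma 2.1 and rescaling give the first assertion. The spaces in Lemma 3.1(iii) are uniformly convex and $2$-uniformly smooth, and $A=0$ is allowed. Hence the worst-case residual lies between $\mathcal P_n$ and $\mathcal R_n$. Apply Theorem 3.2 with $s=\theta$. ∎

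To optimize for a given horizon, we need the same asymptotics for parameters that depend on $N$. They remain constant during each run.

**Remark 3.3.** The law (3.2) satisfies Assumption 3.2 whenever $N\theta\to\infty$ and $Ns\to\infty$. Indeed, $M:=sK=Ns\theta/(s+\theta)\to\infty$, so $K\to\infty$. Since $\operatorname{Var}\xi=s(2-\theta-s)/\theta^2\ge s/\theta^2$, (3.11) gives

$$2s\le\theta^2V\le4s,\qquad2M\le\theta^2L^2\le4M.\tag{3.12}$$

Thus $L\to\infty$ and $L/N\le2\sqrt M/(N\theta)\le2/\sqrt M$. Finally, $\mathbb E[\xi^4;\xi\ge2]=O(s/\theta^4)$, so $KL^{-2}\mathbb E[\xi^2;\xi>\varepsilon L]=O(1/(\varepsilon^2M))$.

**Theorem 3.3.** *Let $N\to\infty$, with parameters satisfying Assumption 3.1, $\theta\le\frac12$, $N\theta\to\infty$ and $\liminf Ns/\ln N>1$. Then*

$$\mathcal R_N(\alpha,\theta,0)\sim\Gamma(\alpha,\theta)/\sqrt N.$$

*Proof.* Remark 3.3 and Lemma 3.3 give the lower bound. For the upper bound, use the extremal orbit of Lemma 3.1(i), where $v_n=w_n$.

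Fix a window $m\le n<m+t$ with $m\ge0$. Let $P_j$ and $Q_j$ be the averages over it of $\|w_{n+j}-x_n\|$ and $\|x_{n+j}-x_n\|$, respectively. Put $p_m=\theta P_0$, which is the average of $b_n$. From (3.1), moving the window by one in the first and last lines, we obtain

$$\begin{aligned}F_m(j)&\le(1-s)F_m(j)+sQ_j+1/t,\\ Q_{j+1}&\le(1-\theta)Q_j+\theta P_j,\\ P_j&\le(1-\theta)P_{j+1}+\theta F_m(j+1)+1/t.\end{aligned}$$

The first line says that $F_m(j)\le Q_j+1/(st)$. Since $Q_j\le j\sup_ip_i$, the second inequality in (3.9) holds.

Put $D_j=P_j-Q_j$ and $e=(1+\theta/s)/t=\theta\mu/(st)$. The other two lines yield

$$Q_{j+1}-Q_j\le\theta D_j,\qquad P_{j+1}-P_j\ge\theta D_{j+1}-e.$$

Subtracting gives $(1-\theta)(D_{j+1}-D_j)\ge-e$. As $D_0=P_0$, it follows that $D_j\ge P_0-2je$. Summing the inequality for $P_{j+1}-P_j$, we get

$$F_m(h)\ge P_h-P_0\ge h(p_m-2\theta he-e).$$

By (3.12), $\theta e\le4/(\eta L^2)$ and $1/\theta=o(L)$. So (3.9) holds with $h_0=1/\theta$ and $C=12/\eta$.

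Now take $m=N-t$. Since $b_n\le\theta$, the first inequality in (3.3) gives $a_m\le(1-s)^m+\theta$. Summed over the window, it also shows that the average of $a_n$ is at most $p_m+a_m/(st)$. By Lemma 3.2 and the last inequality in (3.3),

$$R_N\le\mu p_m+\frac{(1-s)^m+\theta}{st}.$$

For small $\eta$, eventually $(1-s)^m\le1/N=o(1/L)$. Also $\theta L/(st)\le2/(\eta\sqrt M)\to0$. Since $\mu\ge1$, the last term is $o(\mu/L)$. Apply Lemma 3.4 and let $\eta\to0$. ∎

**Theorem 3.4.** *Take the following infima over parameters satisfying Assumption 3.1. As $N\to\infty$,*

$$\inf_{\alpha,\theta}\mathcal R_N(\alpha,\theta,0)\sim\sqrt{\frac{27}{8\pi}}\,\frac{\sqrt{\ln N}}N,\tag{3.13}$$

$$\inf_{\alpha,\theta,\beta}\mathcal R_N(\alpha,\theta,\beta)\sim\frac{\ln\ln N}{2N}.\tag{3.14}$$

*Every choice that attains (3.13) asymptotically satisfies $\alpha\sim2N/\ln N$ and $1/\theta-\alpha\to3$.*

*Proof.* For $c>1$, take $s=c\ln N/N$ and $\theta=s/2$. Theorem 3.3 gives $N\mathcal R_N^2\sim27s/(8\pi)$. Letting $c\downarrow1$ proves the upper bound in (3.13).

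Conversely, suppose that $\mathcal R_N(\alpha,\theta,0)=O(\sqrt{\ln N}/N)$ along a sequence of parameters. Lemma 3.2 gives

$$(1-s-s\theta)^{N+1}\le\mathcal R_N,\qquad s(1-\theta)^{N-1}\le\mathcal R_N.$$

The first inequality forces $s(1+\theta)\ge(1-o(1))\ln N/N$. The second then forces $N\theta\to\infty$. Remark 3.3, Lemma 3.3 and the arithmetic-geometric mean inequality now give

$$(1+o(1))N\mathcal R_N^2\ge\frac{(\theta+s)^3}{2\pi\theta s}\ge\frac{27}{8\pi}\max(\theta,s).$$

Hence $\theta\to0$, and so $s\ge(1-o(1))\ln N/N$. This proves (3.13).

The middle expression equals $s(1+r)^3/(2\pi r^2)$ with $r=s/\theta$. The function $(1+r)^3/r^2$ has its only minimum at $r=2$ and tends to infinity at both ends of $(0,\infty)$. Asymptotic optimality therefore forces $s\sim\ln N/N$ and $r\to2$. Since $1/\theta-\alpha=1+r$, the last assertion follows.

We turn to (3.14). Let $d_\beta$ be the pseudometric for the weights in Lemma 3.1(i). By duality, $d_\beta(a,b)=(1-\beta)W_{d_\beta}(\pi^a,\pi^b)$ for $a,b\ge0$. Induction on $n$ gives $d_\beta(a,b)\ge(1-\beta)^{n+1}d_0(a,b)$ for $a,b\le n$. Therefore

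$$\mathcal R_N(\alpha,\theta,\beta)\ge\beta+(1-\beta)^{N+2}\,\mathcal R_N(\alpha,\theta,0).$$

If $\beta\le(\frac12-\varepsilon)\ln\ln N/N$, then by (3.13) the second term is at least a constant times $(\ln N)^\varepsilon/N$. This proves the lower bound in (3.14).

For the upper bound, fix $c\in(0,1)$ and choose

$$m=\lceil cN\rceil,\quad s=\frac{2\ln N}m,\quad\theta=\frac sc,\quad\rho=\frac{\ln\ln N}{2(N-m)},\quad\beta=(1+2c)\rho.$$

For large $N$, the number $c'=s/(\theta-\rho)$ lies in $[c,2c]$. For any orbit, (3.3) shows that $U_n=a_n+c'b_n$ satisfies

$$U_{n+1}\le(1-\beta)(1+c'\rho)a_n+(1-\rho)c'b_n\le(1-\rho)U_n.$$

Lemma 2.2(i) applies to the points $v_n$ with the unanchored weights $\pi^n$. By (3.6) and the formula for $x_m$ in Remark 3.1,

$$a_m+cb_m\le\sum_{j\ge1}(k_j-k_{j+1})d_0(m-j,m)+\sum_{j\ge1}k_{j+1}d_0(m-j,m)=\mathcal R_m(\alpha,\theta,0).$$

Theorem 3.3, with horizon $m$, gives $U_m=O(\sqrt{\ln N}/N)$. Thus $U_N\le(1-\rho)^{N-m}U_m=O(1/N)$, uniformly over all orbits. Finally,

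$$\|y_N-Ty_N\|\le U_N+\beta\le\Big(\frac{1+2c}{1-c}+o(1)\Big)\frac{\ln\ln N}{2N}.$$

Letting $c\to0$ completes the proof. ∎

## 4. Numerical illustration

The entries below are rounded values of the formulas in Theorems 1.1 and 3.2, with $\beta=0$.

**Table 1.** Constants without inertia.

| $\theta$ | Bound of Theorem 1.1 | Exact limit $\Gamma(0,\theta)$ |
|---|---|---|
| $1/4$ | 1.303 | 1.028 |
| $2/5$ | 1.152 | 0.926 |
| $1/2$ | 1.128 | 0.921 |
| $2/3$ | 1.197 | 1.036 |
| $9/10$ | 1.881 | 1.793 |

**Remark 4.1.** For $\theta\ge\frac12$, the ratio of the two columns is $\sqrt{2-\theta}$. Letting $\theta\to1$ recovers the sharpness of $1/\sqrt\pi$ proved in [5].

**Table 2.** Exact limits for $\theta=1/(\alpha+2)$.

| $\alpha$ | Nonexpansive maps | Resolvents |
|---|---|---|
| 0 | 0.921 | 0.651 |
| 1 | 0.714 | 0.564 |
| 10 | 0.333 | 0.313 |
| 100 | 0.112 | 0.111 |

**Remark 4.2.** Large inertia pays off only after a transient, since $\mathcal R_n\ge(1-s-s\theta)^{n+1}$. Balancing this transient against $\Gamma/\sqrt n$ produces the logarithm in (3.13). The divergent run in [1, Table 2] has $\alpha=0.9$ and relaxation tending to $2/3$, so it lies outside Assumption 3.1.

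## 5. Conclusions

Without an anchor, the asymptotic worst-case residual of Algorithm 3.1 is governed by two numbers: the mean of a random delay and the largest mean square difference between two copies of it. This gives exact constants for resolvents when $\theta(1+\alpha)\le1$, and for nonexpansive maps when the inequality is strict. It also gives the best worst-case residual that constant parameters in this range can reach in $N$ steps, with or without an anchor.

The lower bounds concern the worst case over all spaces, and a fixed space such as $l_4$ may admit smaller constants. For general forward-backward maps, Corollary 3.2 locates the constant for $\theta=1/(\alpha+2)$ within a factor $1+O(1/\alpha)$, but does not determine it exactly.
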